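# How Many Parameters a Loss Needs for Instrumental Variable Regression and Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear instrumental variable (IV) coefficient and the temporal-difference (TD) fixed point solve $d$ moment equations that are not the first-order conditions of a loss. They can still be learned by loss minimization if auxiliary parameters are added, and this work determines how many are needed. Among regular M-estimators with any number of stages, the least number of parameters that gives relative error $\epsilon$ is, up to universal constants,
$$d\,\min\Big\{d,\ 1+\frac{\log(1/\epsilon)}{\operatorname{arcsinh}(1/\kappa)}\Big\},$$
where $\kappa$ measures the asymmetry of the equations. A single loss attains this bound. For on-policy TD with discount $\gamma\ge1/2$, the bound is of order $d\min\{d,\log(1/\epsilon)/\sqrt{1-\gamma}\}$. Exact recovery takes exactly $d(d+1)/2$ parameters. For a single loss we prove this last statement without any smoothness assumption, which settles the elicitation complexity of both targets.

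## 1 Introduction

Most of machine learning proceeds by minimizing an average loss, but two of its standard targets are defined by equations. Let $\mathbf w=(\mathbf x,y,\mathbf z)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$ have law $P$, and consider
$$\mathbb E_P[\mathbf z(y-\mathbf x^\top\theta)]=0,\qquad\text{that is,}\qquad A_P\theta=b_P,\tag{1}$$
where $A_P=\mathbb E_P[\mathbf z\mathbf x^\top]$ and $b_P=\mathbb E_P[\mathbf zy]$. If $\mathbf x$ is an endogenous regressor and $\mathbf z$ an instrument, the solution $\theta(P)$ is the IV coefficient. If $\phi,\phi'$ are the features of consecutive states and $R$ is the reward, the choice $\mathbf z=\phi$, $\mathbf x=\phi-\gamma\phi'$, $y=R$ gives the TD fixed point (Bradtke and Barto, 1996).

Because $A_P$ is not symmetric, the left side of (1) is not a gradient (Barnard, 1993), apart from special cases such as reversible chains (Ollivier, 2018). Squaring the equation gives a loss that needs two independent observations (Baird, 1995; Casalaina-Martin et al., 2017), and dualizing it gives a saddle-point problem (Liu et al., 2015). Methods that keep to ordinary loss minimization pay in parameters. Two-stage least squares fits a $d\times d$ first stage, and fitted value iteration fits a new vector in every round. We ask how much of this cost is necessary.

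For one loss and exact recovery, the least number of parameters is called the elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021). The standard lower bounds use the codimension of affine subspaces inside a level set of the target (Agarwal and Agarwal, 2015; Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). The level sets of $\theta$ are affine of codimension $d$, so these bounds stop at $d$, whereas reporting $(A_P,b_P)$ takes $d(d+1)$ parameters. Symmetry of the Hessian restricts the losses for a given target (Fissler and Ziegel, 2016; Dimitriadis et al., 2020), but those results do not cover arbitrary auxiliary parameters. The closest work is Jia (2026), who shows that the $n$th central moment has identifiable elicitation complexity $n$ although two equations identify it. That result concerns exact recovery by one loss. Lower bounds for iterative solvers (Nemirovsky, 1992) allow an error, but they count matrix-vector products, and one minimization can solve an entire symmetric system. To our knowledge, no lower bound of order larger than $d$ was known for (1).

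In this work, we determine the trade-off between parameters and accuracy. The lower bound rests on the location of poles. A small estimator is constant along some line of distributions on which $A_P$ changes in a skew-symmetric direction. Along that line, its influence function is rational with real poles, because Hessians are symmetric. The influence function of $\theta$ has imaginary poles, and real poles can imitate imaginary ones only at a geometric rate.

### 1.1 Contributions

- We find the least size of an $\epsilon$-accurate regular estimator, up to universal constants and simultaneously in $d$, $\kappa$ and $\epsilon$ (Theorem 3.1). The lower bound allows nonconvex losses and any number of stages, while the upper bound uses one stage.
- We show that exact recovery takes exactly $d(d+1)/2$ parameters. For one stage, the lower bound holds for nonsmooth losses and arbitrary links, in each of the identifiable, continuous and convex classes (Theorem 3.2).

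### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\mathrm i=\sqrt{-1}$. Let $H_P=(A_P+A_P^\top)/2$ and $\|v\|_P^2=v^\top H_Pv$. The pair $(A_P,b_P)$ is called the moments of $P$. Throughout,
$$n_d=\frac{d(d+1)}2,\qquad g=\operatorname{arcsinh}(1/\kappa),\qquad \tau=\frac{\log(1/\epsilon)}{g},$$
with $\tau=\infty$ if $\epsilon=0$. A map on distributions is *mixture-continuous* if it is continuous in the weights of every finite mixture. We use the Borsuk–Ulam theorem in the following form: a continuous odd map from a centered sphere of an $n$-dimensional normed space into $\mathbb R^{n-1}$ has a zero.

### 1.3 Paper Organization

Section 2 defines the estimators and constructs two losses. Section 3 states both theorems and proves the first. Section 4 applies them to IV and TD, and Section 5 concludes. The Appendix proves the second theorem.

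## 2 Method

A *staged M-estimator* has parameters $u=(u_1,\dots,u_J)$, with $u_j$ in an open subset of $\mathbb R^{k_j}$, losses $L_j(u_1,\dots,u_j,\mathbf w)$, and a link $\psi$. None of these depends on $P$. Stage $j$ freezes the earlier results and selects a local minimizer $\widehat u_j(P)$ of
$$u_j\mapsto\mathbb E_PL_j\big(\widehat u_1(P),\dots,\widehat u_{j-1}(P),u_j,\mathbf w\big).$$
The output is $\widehat\theta(P)=\psi(\widehat u(P))$, and the *size* is $k=\sum_jk_j$. The estimator is *$\epsilon$-accurate* on a class $\mathcal P$ if
$$\|\widehat\theta(P)-\theta(P)\|_P\le\epsilon\,\|\theta(P)\|_P\qquad\text{for all }P\in\mathcal P.\tag{2}$$
Thus $\epsilon$ bounds the bias that remains with unlimited data. Both constructions below have one stage.

**Construction I: a chain of quadratic losses.** Minimizing $\mathbb E[\frac12(\mathbf z^\top u)(\mathbf x^\top u)-(\mathbf z^\top u)y]$ solves the symmetric system $H_Pu=b_P$. We repeat this step with the previous fit as the outcome, and merge the steps using a small weight $\delta>0$:
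$$L(u,\mathbf w)=\sum_{j=1}^J\delta^j\Big[\tfrac12(\mathbf z^\top u_j)(\mathbf x^\top u_j)-(\mathbf z^\top u_j)\,y_j\Big],\qquad y_1=y,\quad y_j=\mathbf x^\top u_{j-1}\ \ (j\ge2).\tag{3}$$
The link is $\psi(u)=\sum_j\alpha_ju_j$. Its coefficients are defined through the Chebyshev polynomial $T_J$ by
$$q(\lambda):=\frac{T_J\big((\lambda-1)/(\mathrm i\kappa)\big)}{T_J(\mathrm i/\kappa)}=1-\sum_{j=1}^J\alpha_j\lambda^j,$$
and they are real because $T_J$ is even or odd. The underlying iteration is the symmetric splitting of Concus and Golub (1976) and Widlund (1978), with Chebyshev acceleration (Manteuffel, 1977).

**Construction II: a Procrustes loss.** Let $u=(Z,v)\in\mathbb R^{n_d}$, where $Z$ is a skew $d\times d$ matrix and $v\in\mathbb R^d$. Set
$$X=Z+vv^\top,\qquad U(u)=(I+X)^{-1}[\,I-X,\ 2v\,]\in\mathbb R^{d\times(d+1)}.$$
This is a Cayley parametrization of matrices with orthonormal rows (see Jauch et al., 2020). We use the orthogonal Procrustes criterion (Schönemann, 1966), with a link that solves the fitted system:
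$$L(u,\mathbf w)=-\mathbf z^\top U(u)\binom{\mathbf x}{y},\qquad\psi(u)=2(I-X)^{-1}v.\tag{4}$$

> **Algorithm 1.** Input: $d,\kappa,\epsilon$.
> 1. Set $J=\lfloor\operatorname{arcsinh}(1/\epsilon)/g\rfloor+1$, with $J=\infty$ if $\epsilon=0$.
> 2. If $dJ<n_d$, minimize the expectation of (3) with $\delta$ as in Lemma 3.1. Otherwise minimize the expectation of (4).
> 3. Return the link evaluated at the minimizer.

## 3 Theory

Our goal is to show that no regular estimator is much smaller than Algorithm 1. We use the following assumptions.

**Assumption 3.1.** The dimension satisfies $d\ge2$, and $\mathcal P$ is a convex set of laws with finite second moments. There are $\kappa,c>0$ such that:

(a) every $P\in\mathcal P$ has $H_P\succ0$ and $\|H_P^{-1/2}(A_P-H_P)H_P^{-1/2}\|\le\kappa$;

(b) for every skew $S$ with $\|S\|\le\kappa$ and every $\|b\|\le1$, some $P\in\mathcal P$ has moments $c\,(I+S,b)$;

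(c) the set of moments of laws in $\mathcal P$ has nonempty interior.

**Assumption 3.2.** The estimator is *regular*: for each $P\in\mathcal P$, the risk $\mathbb E_PL_j$ is $C^2$ in $(u_1,\dots,u_j)$, its Hessian in $u_j$ is nonsingular at $\widehat u(P)$, and $\psi$ is differentiable at $\widehat u(P)$. The map $\widehat u$ is mixture-continuous.

**Remark 3.1.** Part (a) bounds the asymmetry of (1), and part (b) says that the class attains this bound. Part (c) is used only in Theorem 3.2. Section 4 verifies all three for IV and TD. Assumption 3.2 is the population-level smoothness familiar from the asymptotic theory of M-estimators. It imposes no bound on any derivative or condition number.

**Theorem 3.1.** *Suppose Assumption 3.1 holds and $0\le\epsilon\le1/2$. Let $k(\epsilon)$ be the least size of a regular $\epsilon$-accurate staged M-estimator. Then*
$$\max\Big\{d,\ \min\Big(\frac{d^2}8,\frac{d\tau}4\Big)\Big\}\ \le\ k(\epsilon)\ \le\ \min\{n_d,\ d(1+3\tau)\},$$
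*and Algorithm 1 meets the upper bound. More precisely, for every integer $1\le m\le d/2$,*
$$k(\epsilon)\ge\min\Big\{d+\binom{d-2m+2}2,\ m\tau\Big\}.\tag{5}$$
*In particular, $k(\epsilon)=n_d$ whenever $\tau\ge n_d$, which includes $\epsilon=0$.*

**Theorem 3.2.** *Suppose Assumption 3.1 holds. Let $L(u,\mathbf w)$, $u\in\mathcal U\subseteq\mathbb R^k$, be an integrable loss, and let $\psi$ be any map. Suppose that for every $P\in\mathcal P$ the risk has a minimizer, and that every minimizer $u$ satisfies $\psi(u)=\theta(P)$. Then $k\ge n_d$ under any one of the following conditions.*

*(I) The minimizer $\widehat u(P)$ is unique and identifiable: there is an integrable $V(u,\mathbf w)\in\mathbb R^k$ such that, for $u$ in the range of $\widehat u$, $\widehat u(P)=u$ if and only if $\mathbb E_PV(u,\mathbf w)=0$.*

*(C) Some selection of minimizers is mixture-continuous.*

*(V) The set $\mathcal U$ is convex, and every risk is convex in $u$.*

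*The loss (4) has $k=n_d$ and satisfies both (I) and (C).*

**Remark 3.2 (Interpretation).** A regular estimator with $k<d^2/8$ parameters has worst-case relative bias at least $\min\{1/2,\exp(-4gk/d)\}$. Splitting the fit into stages saves at most a constant factor in size. If $\epsilon\to0$ and $1\ll\tau\ll d$, taking $d-2m\approx\sqrt{d\tau}$ in (5) shows that Algorithm 1 is within a factor $2+o(1)$ of optimal.

**Remark 3.3 (Scope).** Condition (I) defines the identifiable class of Frongillo and Kash (2021). Some such condition is needed, since otherwise one real number could encode all the moments. Size counts all fitted parameters and is not a measure of memory, because a staged method may discard earlier stages.

### 3.1 Proof of Theorem 3.1

**Upper bound.** We analyze the two constructions in turn.

**Lemma 3.1.** *If $Jg>\operatorname{arcsinh}(1/\epsilon)$, then Construction I is regular and $\epsilon$-accurate for all small enough $\delta$, depending only on $J,\kappa,\epsilon$.*

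*Proof.* Put $G=H_P^{-1/2}A_PH_P^{-1/2}$, $v_j=H_P^{1/2}u_j$ and $v_0=H_P^{1/2}\theta(P)$. The matrix $G-I$ is skew, so $G$ is normal with spectrum in $1+\mathrm i[-\kappa,\kappa]$. The risk is
$$\sum_{j=1}^J\delta^j\big[\tfrac12\|v_j\|^2-v_j^\top Gv_{j-1}\big].$$
Its quadratic part is at least $\big(\frac12-\sqrt{\delta(1+\kappa^2)}\big)\sum_j\delta^j\|v_j\|^2$. For small $\delta$ the risk is therefore a strictly convex quadratic, which gives regularity.

The minimizer solves $v_j=Gv_{j-1}+\delta G^\top v_{j+1}$, with $v_{J+1}=0$. At $\delta=0$ this system is unit triangular, with solution $G^jv_0$. Hence $\|v_j-G^jv_0\|\le C\delta\|v_0\|$ for small $\delta$, where $C$ depends only on $J$ and $\kappa$. The relative error is thus at most $\|q(G)\|+C\delta\sum_j|\alpha_j|$. Since $\mathrm i/\kappa=\cosh(g+\mathrm i\pi/2)$,
$$\|q(G)\|\le\frac1{|\cosh(Jg+\mathrm iJ\pi/2)|}\le\frac1{\sinh(Jg)}<\epsilon.\qquad\square$$

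**Lemma 3.2.** *Construction II is regular and exact, and its minimizer is unique.*

*Proof.* For any $X$ with $I+X$ invertible, the matrix $(I+X)^{-1}[I-X,2v]$ has orthonormal rows if and only if $X+X^\top=2vv^\top$. So $u\mapsto U(u)$ is a diffeomorphism onto the set of $U=[U',u'']$ with $UU^\top=I$ and $I+U'$ invertible. Its inverse is given by $X=2(I+U')^{-1}-I$ and $v=(I+U')^{-1}u''$.

Let $M=[A_P,b_P]$, $\Sigma=(MM^\top)^{1/2}\succ0$ and $U_0=\Sigma^{-1}M$. The matrix $\Sigma+A_P$ has positive definite symmetric part, so $I+U_0'$ is invertible and $U_0$ lies in the parametrized set. The risk equals
$$-\operatorname{tr}(U^\top M)=-\operatorname{tr}\Sigma+\tfrac12\big\|\Sigma^{1/2}(U-U_0)\big\|_F^2.$$
Thus $U_0$ is the unique minimizer, the Hessian there is positive definite, and $U_0$ is continuous in $M$. At the minimizer, $\psi(u)=(U_0')^{-1}u_0''=A_P^{-1}b_P$. $\square$

The upper bound follows because $\operatorname{arcsinh}(1/\epsilon)\le3\log(1/\epsilon)$ for $\epsilon\le1/2$.

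**Lower bound.** Fix a regular $\epsilon$-accurate estimator of size $k$, and stack its first-order conditions:
$$\Psi(u,P)=\big(\nabla_{u_j}\mathbb E_PL_j(u_1,\dots,u_j,\mathbf w)\big)_{j\le J}\in\mathbb R^k.$$
This map is $C^1$ in $u$ and affine in $P$, and it vanishes at $\widehat u(P)$. We need three lemmas. The first describes the estimator along a segment on which it is constant, the second finds a suitable segment, and the third limits what real poles can approximate.

**Lemma 3.3 (Real poles).** *Let $(P_t)_{|t|\le a}$ be an affinely parametrized segment in $\mathcal P$ with $\widehat u(P_{-a})=\widehat u(P_a)=u_0$. Then $\widehat u(P_t)=u_0$ for all $t$. The matrix $K(t)=\partial_u\Psi(u_0,P_t)$ is affine in $t$, and all zeros of $\det K$ are real and lie outside $[-a,a]$. For every $Q\in\mathcal P$,*
$$\frac{\mathrm d}{\mathrm ds}\Big|_{s=0+}\widehat\theta\big((1-s)P_t+sQ\big)=-C\,K(t)^{-1}\Psi(u_0,Q),\qquad C:=\mathrm D\psi(u_0).\tag{6}$$

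*Proof.* By linearity, $\Psi(u_0,P_t)=0$ for all $t$. At any $(\widehat u(P),P)$, the matrix $\partial_u\Psi$ is block lower triangular with symmetric positive definite diagonal blocks, and so it is invertible. The set $\{t:\widehat u(P_t)=u_0\}$ is closed by continuity. It is open by continuity and the local uniqueness in the implicit function theorem. It is therefore the whole interval.

Each diagonal block of $K(t)$ has the form $K_0+tK_1$, with $K_0\succ0$ and $K_1$ symmetric. Its determinant is $\det K_0\prod_l(1+t\lambda_l)$, where the $\lambda_l$ are the real eigenvalues of $K_0^{-1/2}K_1K_0^{-1/2}$. So $\det K$ has only real zeros. Finally, (6) follows by implicit differentiation of $(1-s)\Psi(u,P_t)+s\Psi(u,Q)=0$. $\square$

The next lemma is a nonlinear analogue of the theorem of Friedland and Loewy (1976) on subspaces that contain a matrix with a multiple top eigenvalue.

**Lemma 3.4 (An undetected skew direction).** *We have $k\ge d$. Let $0<\rho<1$ and $1\le m\le d/2$, and suppose $k<d+\binom{d-2m+2}2$. Then there are a skew matrix $S$ with $\sigma_1=\dots=\sigma_{2m}=1$ and laws $P_\pm\in\mathcal P$ with moments $c\,(I\pm\rho\kappa S,0)$ such that $\widehat u(P_+)=\widehat u(P_-)$.*

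*Proof.* Give the $n_d$-dimensional space of pairs $(S,b)$, with $S$ skew, the norm $\max(\|S\|/\kappa,\|b\|)$. Choose a polytope between its balls of radii $\rho$ and $1$. Assign a law to each vertex by Assumption 3.1(b), triangulate the polytope using its vertices, and interpolate. This gives laws $P_{S,b}\in\mathcal P$ with moments $c\,(I+S,b)$. On the sphere of radius $\rho$, the map
$$f(S,b)=\widehat u(P_{S,b})-\widehat u(P_{-S,-b})\in\mathbb R^k$$
is continuous and odd.

Every zero of $f$ has $b=0$. Indeed, by Lemma 3.3 the two laws then have the same output as their midpoint. The midpoint has $\theta=0$, so this output is $0$ by (2). At $P_{S,b}$, condition (2) now reads $\|\theta\|\le\epsilon\|\theta\|$, which forces $b=0$. In particular, $f$ has no zero on the subsphere $S=0$, and Borsuk–Ulam gives $k\ge d$.

Let $r=2m-2$ and
$$e=r(d-r)+\binom r2=\binom d2-\binom{d-r}2.$$
We claim that some linear map $\Lambda$ from skew matrices to $\mathbb R^e$ vanishes at no nonzero matrix of rank at most $r$. This is trivial if $r=0$. Otherwise, the matrices of rank at most $r$ and unit Frobenius norm are the smooth image of a manifold of dimension $e-1$, whose points are an $r$-plane together with a unit skew form on it. The pairs consisting of such a point and a map $\Lambda$ that annihilates it form a manifold whose dimension is one less than that of the space of all $\Lambda$. Its projection to that space has measure zero, which proves the claim.

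Let $\operatorname{thr}(S)$ be obtained from $S$ by replacing each singular value $\sigma_l$ with $(\sigma_l-\sigma_{2m-1})_+$. This map is continuous and odd, and its values are skew with rank at most $r$. Since $k+e<n_d$, Borsuk–Ulam gives a point on the sphere where $f(S,b)=0$ and $\Lambda\operatorname{thr}(S)=0$. At this point $b=0$, so $\|S\|=\rho\kappa$. Also $\operatorname{thr}(S)=0$, so $\sigma_1=\sigma_{2m-1}$. The nonzero singular values of a skew matrix come in pairs, so $\sigma_{2m}=\sigma_1$ as well. Dividing $S$ by $\rho\kappa$ finishes the proof. $\square$

The last lemma is an inequality of Bernstein–Walsh type (Walsh, 1935).

**Lemma 3.5.** *Let $F=p_1/p_2$ be a ratio of complex polynomials of degree at most $k$. Suppose all zeros of $p_2$ are real and lie outside $[-a,a]$. Then*
$$|F(\mathrm i)|\le\exp\{k\operatorname{arcsinh}(1/a)\}\max_{|t|\le a}|F(t)|.$$

*Proof.* The map $t(\zeta)=\frac a2(\zeta+1/\zeta)$ sends the unit disc conformally onto the complement of $[-a,a]$ in the Riemann sphere, and it sends the unit circle onto $[-a,a]$. With $\eta=\exp\{-\operatorname{arcsinh}(1/a)\}$, we have $t(-\mathrm i\eta)=\mathrm i$.

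The function $F\circ t$ has at most $k$ poles in the disc, counted with multiplicity, and each is a real number $\zeta_l\in(-1,1)$. Cancel them with the factors $(\zeta-\zeta_l)/(1-\zeta_l\zeta)$. Each factor has modulus one on the circle, and its squared modulus at $-\mathrm i\eta$ is
$$\frac{\eta^2+\zeta_l^2}{1+\eta^2\zeta_l^2}\ge\eta^2.$$
The maximum principle gives the result. $\square$

**Combining the lemmas.** Suppose $k<d+\binom{d-2m+2}2$, and put $a=\rho\kappa$. Take $S$ and $P_\pm$ from Lemma 3.4. Let $P_t$ be the segment between them, parametrized so that its moments are $c\,(I+tS,0)$. By (2), $\widehat\theta(P_t)=0$.

Choose real orthonormal vectors $v_1,\dots,v_{2m}$ such that $w_l=(v_{2l-1}+\mathrm iv_{2l})/\sqrt2$ satisfies $Sw_l=\mathrm iw_l$. Let $Q_l\in\mathcal P$ have moments $c\,(I,v_l)$, and put $\beta_l=-\Psi(u_0,Q_l)$. The mixture $(1-s)P_t+sQ_l$ has $H=cI$ and
$$\theta=s\big(I+(1-s)tS\big)^{-1}v_l.$$
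Apply (2) to this mixture, divide by $s$, and let $s\downarrow0$. By (6),
$$\big\|CK(t)^{-1}\beta_l-(I+tS)^{-1}v_l\big\|\le\frac{\epsilon}{\sqrt{1+t^2}},\qquad|t|\le a.\tag{7}$$

Let $W=[w_1,\dots,w_m]$, and let $B$ have columns $(\beta_{2l-1}+\mathrm i\beta_{2l})/\sqrt2$. We have $(I+tS)^{-1}W=W/(1+\mathrm it)$, and the error vectors in (7) are real. Hence every column of $W-(1+\mathrm it)CK(t)^{-1}B$ has norm at most $\epsilon$. Multiplication by $W^*$ does not increase these norms. By Hadamard's inequality, the function
$$F(t)=\det\big(I_m-(1+\mathrm it)W^*CK(t)^{-1}B\big)=\frac{\det\big(K(t)-(1+\mathrm it)BW^*C\big)}{\det K(t)}$$
satisfies $|F|\le\epsilon^m$ on $[-a,a]$.

The numerator and denominator are determinants of $k\times k$ matrices that are affine in $t$, so both have degree at most $k$. By Lemma 3.3, $K(\mathrm i)$ is invertible. Since $1+\mathrm it$ vanishes at $t=\mathrm i$, we get $F(\mathrm i)=1$. Lemma 3.5 now gives
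$$1\le\epsilon^m\exp\{k\operatorname{arcsinh}(1/(\rho\kappa))\}.$$
This is impossible if $\epsilon=0$. Otherwise, letting $\rho\uparrow1$ gives $k\ge m\tau$. This proves (5).

For $m=\lceil d/4\rceil$ we have $d-2m+2\ge(d+1)/2$, so (5) gives $k\ge\min(d^2/8,d\tau/4)$. For $m=1$ it gives $k\ge\min(n_d,\tau)$. Together with $k\ge d$, this proves Theorem 3.1. $\square$

## 4 Examples

### 4.1 Instrumental Variable Regression

Let $\mathcal P$ consist of all laws with finite second moments that satisfy Assumption 3.1(a). That condition says that $v^*A_Pv$ lies in the sector
$$\{\zeta:\ \operatorname{Re}\zeta>0,\ |\operatorname{Im}\zeta|\le\kappa\operatorname{Re}\zeta\}$$
for every nonzero complex $v$, so $\mathcal P$ is convex. Any moments $(A,b)$ are realized by taking $\mathbf z\sim\mathcal N(0,I)$ and adding noise independent of $\mathbf z$ to $(\mathbf x,y)=(A^\top\mathbf z,b^\top\mathbf z)$. This gives (b) and (c).

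Symmetric positive definite systems need only $d$ parameters. By Theorems 3.1 and 3.2, allowing any asymmetry $\kappa>0$ raises the cost of exact recovery to $d(d+1)/2$. The quadratic size of the first stage in two-stage least squares is therefore unavoidable.

### 4.2 Temporal-Difference Learning

Fix $0<\gamma<1$. Let $\mathcal P$ consist of the laws of $(\phi,R,\phi')$ with finite second moments in which $\phi$ and $\phi'$ have the same distribution and $\mathbb E[\phi\phi^\top]\succ0$. This is the on-policy setting, and the class is convex.

If $\mathbb E|v^*\phi|^2=1$, then $|v^*A_Pv-1|\le\gamma$ by Cauchy–Schwarz. So (a) holds with
$$\kappa=\frac{\gamma}{\sqrt{1-\gamma^2}},\qquad g=\operatorname{arccosh}(1/\gamma).$$
For (b), let $c=1-\gamma^2$ and $R=c\,b^\top\phi$. Take $\phi,\phi'$ jointly Gaussian, with standard marginals and $\mathbb E[\phi\phi'^\top]=\gamma I-(c/\gamma)S$. This cross-covariance is admissible, since its squared norm is at most $\gamma^2+c^2\kappa^2/\gamma^2=1$. The resulting moments are $c\,(I+S,b)$. Varying the cross-covariance and the reward freely gives (c).

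For $\gamma\ge1/2$, Theorem 3.1 therefore gives, up to universal constants,
$$k(\epsilon)\asymp d\,\min\Big\{d,\ \frac{\log(1/\epsilon)}{\sqrt{1-\gamma}}\Big\}.$$
The lower bound uses only mixtures of the Gaussian laws above. In these mixtures, $\mathbb E[\phi'\mid\phi]$ and $\mathbb E[R\mid\phi]$ are linear, so the bound holds even when the value function is exactly linear. By comparison, fitted value iteration contracts at rate $\gamma$ and uses order $d\log(1/\epsilon)/(1-\gamma)$ parameters to reach relative $L^2$ error $\epsilon$.

## 5 Conclusion

We have determined the size that a regular loss-based estimator needs for the IV coefficient and the TD fixed point. The size grows with the logarithm of the required precision until it saturates at exactly $d(d+1)/2$. Three questions remain open. For $\epsilon>0$, our lower bound uses regularity, and we do not know whether it holds for nonsmooth estimators. For exact recovery by a convex loss, Theorem 3.2 and least squares on the moments leave a gap between $d(d+1)/2$ and $d(d+1)$. Finally, our results concern population bias, and the sampling variance attainable at a given size has yet to be determined.

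## Appendix: Proof of Theorem 3.2

We use three facts from Rockafellar (1970).

- Every extreme point of a compact convex set is a limit of exposed points (Straszewicz's theorem, Theorem 18.6).
- For proper convex functions with a common domain, the subdifferential of a sum is the sum of the subdifferentials (Theorem 23.8).
- At an interior point of the domain, a subgradient of the restriction of a convex function to an affine subspace extends to a subgradient of the function (Theorem 23.9).

**Step 1: flat directions of the optimal risk.** Let $N=d(d+1)$. Choose $N+1$ laws in $\mathcal P$ with affinely independent moments, and let $\Omega\subset\mathbb R^N$ be the open simplex that these moments span. For $M=(A,b)\in\Omega$, let $P_M$ be the mixture with moments $M$, and write $\theta(M)=A^{-1}b$. The function
$$h(M)=-\min_u\mathbb E_{P_M}L(u,\mathbf w)$$
is finite and convex. If $h$ is affine on a segment, any minimizer at the midpoint is a minimizer on the whole segment. Therefore
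$$\theta\text{ is constant on every segment on which }h\text{ is affine.}\tag{8}$$

For a subgradient $\ell$, let $\mathcal F(\ell)=\{M:\ell\in\partial h(M)\}$ be its contact set. This set is convex and closed in $\Omega$, and $h$ is affine on it. Let $D(M)$ be the set of $v$ such that $h$ is affine on $[M-sv,M+sv]$ for some $s>0$. For any $\ell\in\partial h(M)$, we have $v\in D(M)$ exactly when $M\pm sv\in\mathcal F(\ell)$ for some $s>0$. So $D(M)$ is a linear space, and $\mathcal F(\ell)$ contains a neighborhood of $M$ in $M+D(M)$.

Each of the three conditions implies $\operatorname{codim}D(M)\le k$ for every $M$.

- Under (I), the minimizer at $M$ stays optimal on the solution set of $k$ affine equations.
- Under (V), write $P_M=\sum_j\pi_jP_j$, with all $\pi_j>0$. At a minimizer, the risks under the $P_j$ have subgradients $s_j$ with $\sum_j\pi_js_j=0$. The minimizer stays optimal for all weights that satisfy these $k$ equations.
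- Under (C), suppose that a $(k+1)$-dimensional subspace meets $D(M)$ only at $0$. Borsuk–Ulam gives a small nonzero $v$ in it such that $M+v$ and $M-v$ share a minimizer. Then $v\in D(M)$, a contradiction.

Let $k_0\le k$ be the largest of these codimensions. By (8), $k_0\ge1$. Suppose for contradiction that $k_0<n_d$.

**Step 2: a base point.** Take $M_1$ with $\operatorname{codim}D(M_1)=k_0$, and let $E=M_1+D(M_1)^\perp$. The point $(M_1,h(M_1))$ is extreme in the truncated epigraph of $h$ over a small closed ball of $E$ centered at $M_1$. Straszewicz's theorem gives an exposed point nearby. Extending its supporting functional yields $M_0\in E$ and $\ell_0\in\partial h(M_0)$ with $\mathcal F(\ell_0)\cap E=\{M_0\}$.

Put $D=D(M_0)$. It meets $D(M_1)^\perp$ only at $0$ and has codimension at most $k_0$. So the two spaces are complementary, and $\operatorname{codim}D=k_0$. Moreover,
$$\mathcal F(\ell_0)\subseteq M_0+D.\tag{9}$$
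To see this, let $M_0+v'+v''\in\mathcal F(\ell_0)$, with $v'\in D$ and $v''\in D(M_1)^\perp$. For small $s$, the midpoint of $M_0+s(v'+v'')$ and $M_0-sv'$ lies in $\mathcal F(\ell_0)\cap E$. Hence $v''=0$.

Define the linear map $\mathcal B(r)M=Ar-b$, and let $r_0=\theta(M_0)$. The set
$$\mathcal K=\{a\in\mathbb R^d:\ell_0-\mathcal B(r_0)^\top a\in\partial h(M_0)\}$$
is compact and convex, and it contains $0$. For $a\in\mathcal K$, property (8) shows that $\mathcal B(r_0)M=0$ on the contact set of $\ell_0-\mathcal B(r_0)^\top a$. That contact set is therefore contained in $\mathcal F(\ell_0)$. So we may shift $\ell_0$, keeping (9), and assume that $0$ is an extreme point of $\mathcal K$.

**Step 3: dual coordinates.** Write $M=M_0+p+q$, with $p\in D^\perp$ and $q\in D$, and put
$$\tilde h(p,q)=h(M)-h(M_0)-\langle\ell_0,M-M_0\rangle\ge0.$$
On a small cylinder $\mathcal C=\{\|p\|\le\rho,\ \|q\|\le\rho\}$, this function vanishes exactly where $p=0$. Choose $\eta>0$ such that $\tilde h>2\rho\eta$ on $\mathcal C\cap\{\|p\|\ge\rho/2\}$. For $\xi\in D^\perp$ with $\|\xi\|\le\eta$, define
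$$\mathcal G(\xi,q)=\max_{\|p\|\le\rho}\{\langle\xi,p\rangle-\tilde h(p,q)\}.$$
Let $p_\xi$ be a maximizer at $q=0$, and set $r(\xi)=\theta(M_0+p_\xi)$. By (8), this value does not depend on the maximizer chosen. By compactness, $r$ is then continuous, and $r(0)=r_0$.

We claim that for every $\|q\|<\rho$, some maximizer $p(\xi,q)$ satisfies
$$\theta\big(M_0+p(\xi,q)+q\big)=r(\xi).\tag{10}$$
Since $\tilde h(p_\xi,0)\le\rho\eta$, we have $\|p_\xi\|<\rho/2$. So $\xi$ extends to a subgradient $(\xi,\beta)$ of $\tilde h$ at $(p_\xi,0)$. The subgradient inequality at the points $(0,q)$ gives $\|\beta\|\le\eta$. Let $\mathcal F$ be the contact set of this subgradient. On $\mathcal F\cap\mathcal C$ we have $\tilde h\le2\rho\eta$, and hence $\|p\|<\rho/2$.

Choose $M\in\mathcal F\cap\operatorname{int}\mathcal C$ with $\dim D(M)$ minimal, and let $E'=(M+D(M))\cap\operatorname{int}\mathcal C$. If $M'\ne M$ lies in $\mathcal F\cap E'$, then $M$ lies strictly between $M'$ and another point of $\mathcal F$. This gives $D(M')\subseteq D(M)$, with equality by minimality. So $\mathcal F\cap E'$ is both open and closed in $E'$, and $E'\subseteq\mathcal F$.

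It follows that $\|p\|<\rho/2$ on $E'$, and so $D(M)\cap D^\perp=\{0\}$. Since $\dim D(M)\ge\dim D$, the flat $M+D(M)$ is the graph of an affine function $p(q)$ on $D$. On the connected set $\|q\|<\rho$, the norm of $p(q)$ never lies in $[\rho/2,\rho)$, so it stays below $\rho/2$. Thus $(p(q),q)\in\mathcal F$ for all these $q$. Each such point is a maximizer, and (8) gives (10).

**Step 4: a path identity.** Let $\Pi$ be the orthogonal projection onto $D^\perp$. For a bounded control $a(t)\in\mathbb R^d$, consider a Lipschitz path in the ball $\|\xi\|\le\eta$ that solves
$$\dot\xi=-\Pi\,\mathcal B(r(\xi))^\top a(t),\qquad\xi(0)=0.\tag{11}$$
Then, for every $M=M_0+p+q\in\operatorname{int}\mathcal C$,
$$\mathcal G(\xi(t),q)-\langle\xi(t),p\rangle=\int_0^ta(s)^\top\mathcal B(r(\xi(s)))M\,\mathrm ds.\tag{12}$$
Indeed, the left side is Lipschitz and vanishes at $t=0$. By the envelope theorem, its derivative is $\langle\dot\xi,p(\xi,q)-p\rangle$ almost everywhere. By (10) and (11), this equals the integrand. Identity (12) is an integrated form of Osband's principle (Fissler and Ziegel, 2016) that does not require the loss to be differentiable.

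The right side of (12) is linear in $M$, and the left side depends on the path only through its endpoint. So for every index $i$ and every affine function $\chi$, the integral $\int a_i\,\chi(r(\xi))\,\mathrm ds$ is determined by the endpoint of the path.

**Step 5: two paths with the same endpoint.** Put $\lambda(r)=\mathcal B(r)M_0$, so that $\lambda(r_0)=0$. For a triangular array $\omega=(\omega_{ij})_{j\le i}$ on the unit sphere of $\mathbb R^{n_d}$, define
$$\chi_i(r)=\omega_{ii}+\sum_{j<i}\omega_{ij}\lambda_j(r).$$
Run (11) in phases $i=d,d-1,\dots,1$, each of length $\Delta$. With $e_1,\dots,e_d$ the standard basis, the control in phase $i$ is
$$a=\sum_{j<i}\omega_{ij}e_j+\chi_i(r(\xi))\,e_i.$$
For small $\Delta$, every solution stays in the ball $\|\xi\|\le\eta/2$.

Solutions need not be unique, so we first approximate the vector field of each phase uniformly by fields that are Lipschitz in $(\xi,\omega)$. For each approximation, the endpoint is a continuous function of $\omega$ with values in $D^\perp$. Since $\dim D^\perp=k_0<n_d$, Borsuk–Ulam gives an antipodal pair with equal endpoints. By compactness and the Arzelà–Ascoli theorem, we obtain an array $\omega$ and exact solutions $\xi^\pm$, for $\pm\omega$, that end at the same point.

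Let $i$ be the largest index of a nonzero row of $\omega$. Both paths rest at $0$ before phase $i$, and $a_i=0$ after it. Applying Step 4 with $\chi=\chi_i$ gives
$$\int_{\text{phase }i}\chi_i(r(\xi^+))^2\,\mathrm ds=-\int_{\text{phase }i}\chi_i(r(\xi^-))^2\,\mathrm ds.$$
So $\chi_i$ vanishes along both paths throughout this phase. At the start of the phase, this gives $\omega_{ii}=0$. The controls in the phase are therefore the constants $\pm\bar a$, where $\bar a=\sum_{j<i}\omega_{ij}e_j\ne0$, and $\bar a^\top\lambda(r(\xi^\pm))=0$.

Now (12) with $M=M_0$ gives $\mathcal G(\xi^\pm,0)=0$ during the phase. Hence $p=0$ is a maximizer and $r(\xi^\pm)=r_0$. The left side of (12) is always at least $-\tilde h(p,q)$, so at the end of the phase
$$\tilde h(p,q)\ge\mp\Delta\,\bar a^\top\mathcal B(r_0)(M-M_0)\qquad\text{on }\operatorname{int}\mathcal C.$$
This says that both $\Delta\bar a$ and $-\Delta\bar a$ lie in $\mathcal K$, which contradicts the extremality of $0$. Hence $k\ge k_0\ge n_d$.

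**Step 6: attainment.** Lemma 3.2 shows that the loss (4) satisfies (C). For (I), let $\nu$ span the kernel of $U=U(u)$. The conditions that $M\nu=0$ and that $MU^\top$ is symmetric are $d+\binom d2=n_d$ moment equations. They hold exactly when $M=\Sigma U$ with $\Sigma$ symmetric. If $u$ is the minimizer for some law, the laws that satisfy these equations form a convex set containing one with $\Sigma\succ0$. On this set $\Sigma$ is never singular, because $M$ has rank $d$. So $\Sigma\succ0$ throughout the set, and $u$ is the minimizer exactly there. $\square$

## References

Agarwal, A. and Agarwal, S. (2015). On consistent surrogate risk minimization and property elicitation. *COLT*.

Baird, L. (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.

Barnard, E. (1993). Temporal-difference methods and Markov models. *IEEE Transactions on Systems, Man, and Cybernetics* 23.

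Bradtke, S. and Barto, A. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning* 22.

Casalaina-Martin, S., Frongillo, R., Morgan, T. and Waggoner, B. (2017). Multi-observation elicitation. *COLT*.

Concus, P. and Golub, G. (1976). A generalized conjugate gradient method for nonsymmetric systems of linear equations. In *Computing Methods in Applied Sciences and Engineering*. Springer.

Dimitriadis, T., Fissler, T. and Ziegel, J. (2020). The efficiency gap. arXiv:2010.14146.

Finocchiaro, J., Frongillo, R. and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

Fissler, T. and Ziegel, J. (2016). Higher order elicitability and Osband's principle. *Annals of Statistics* 44.

Friedland, S. and Loewy, R. (1976). Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue. *Pacific Journal of Mathematics* 62.

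Frongillo, R. and Kash, I. (2021). Elicitation complexity of statistical properties. *Biometrika* 108.

Jauch, M., Hoff, P. and Dunson, D. (2020). Random orthogonal matrices and the Cayley transform. *Bernoulli* 26.

Jia, J. (2026). An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009.

Lambert, N., Pennock, D. and Shoham, Y. (2008). Eliciting properties of probability distributions. *ACM EC*.

Liu, B., Liu, J., Ghavamzadeh, M., Mahadevan, S. and Petrik, M. (2015). Finite-sample analysis of proximal gradient TD algorithms. *UAI*.

Manteuffel, T. (1977). The Tchebychev iteration for nonsymmetric linear systems. *Numerische Mathematik* 28.

Nemirovsky, A. (1992). Information-based complexity of linear operator equations. *Journal of Complexity* 8.

Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.

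Ramaswamy, H. and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. *JMLR* 17.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Schönemann, P. (1966). A generalized solution of the orthogonal Procrustes problem. *Psychometrika* 31.

Walsh, J. L. (1935). *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society.
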